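# Sharp Limits of the Trace Parameter in Tabular Conservative Peng's Q(λ)

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the return of Conservative Peng's Q(λ) (CPQL; Kim & Oh, 2026) can depend on the trace parameter λ. We work in the setting of its main theorems, a finite MDP with exact, untruncated backups, and hold the conservatism parameter α > 0 fixed as λ varies. For each λ, CPQL defines an actor and its mixture with the behavior policy; λ = 0 gives conservative Q-learning (CQL). We prove three inequalities among the returns of these policies and show that they are complete. All continuous curves that satisfy them are approximated by actual instances, uniformly on compact subsets of (0,1). Consequently, the mixture never beats CQL on average over a uniform λ. Its gain over the behavior policy is at most 1/λ times the gain of CQL, and the actor's gain is at most 1 + 1/λ times that gain. Both constants are optimal. Finally, with α and the discount factor given in binary, no polynomial-time rule competes with the best λ ≥ λ₀ at a better constant worst-case ratio than the rule "use λ = 0", unless P = NP.

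## 1 Introduction

*Offline* RL learns a policy from previously collected data, and must guard against actions that the data barely support. CQL (Kumar et al., 2020) does so by lowering their estimated values, at the risk of excessive pessimism. Kim & Oh (2026) proposed CPQL, which combines this penalty with the Peng's Q(λ) (PQL) operator, and reported large improvements over CQL.

Their theory concerns a mixture of the behavior policy and a learned actor. Their Theorem 2 shows that the mixture is no worse than the behavior policy. Their Theorem 3 bounds its sub-optimality gap by two terms with weights λ and α(1−λ), which suggests that a suitable λ reduces the gap of CQL. However, a smaller upper bound need not mean a smaller gap. This leaves a basic question:

> *By how much can a positive trace parameter improve on CQL?*

In their experiments, λ is selected by grid search, and the selected values range from 0 to 0.99. One might hope that a sharper analysis would replace this search. This leads to two further questions:

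> *Which shapes can the return take as a function of λ? Can a good λ be found efficiently?*

In this paper, we answer these questions for exact tabular CPQL at a common α. Our contributions are as follows:

- We prove three inequalities that link the returns of the mixture, the actor and CQL (Theorem 1). They strengthen the known improvement guarantee and give a *lower* bound on the sub-optimality gap of CPQL.
- We construct instances that approximate any continuous curves obeying these inequalities, away from the endpoints λ = 0, 1 (Theorem 2). This is possible for every α > 0, with a discount factor close to one.
- We obtain the largest possible advantage over CQL, measured in gain over the behavior policy. It is a factor 1/λ for the mixture and 1 + 1/λ for the actor (Corollary 1).
- We show that the reciprocals of these constants are the exact thresholds for approximate tuning of λ in polynomial time, unless P = NP (Theorem 3). The hard instances have exponentially small α(1−γ).

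## 2 Related Work

**Conservative Value Estimation.** Kumar et al. (2020) showed that tabular CQL maximizes return minus a χ² penalty. Kim & Oh (2026), the closest work to ours, extended this description to CPQL. Liu et al. (2026) study the statistical error of CQL with function approximation. We instead compare the exact solutions at different values of λ. We know of no earlier characterization of their returns.

**Multi-step Operators.** PQL is due to Peng & Williams (1994). Its fixed point was analyzed by Harutyunyan et al. (2016) and Kozuno et al. (2021). Rowland et al. (2020) study the trade-off among bias, contraction and variance, and Daley (2026) interpolates between the traces of Peng and Watkins. The endpoint λ = 1 is a form of one-step offline RL (Brandfonbrener et al., 2021).

**Parameter Paths.** Theorem 2 is in the spirit of the theorem that every nonincreasing convergence curve is possible for GMRES (Greenbaum et al., 1996). For the Lasso, regularization paths can be exponentially long (Mairal & Yu, 2012) and tuning is NP-hard (Sharma, 2026). Our reduction uses two standard devices: the iterated tent map (Telgarsky, 2016), and writing a piecewise-linear circuit as a difference of monotone ones (Zhang et al., 2018).

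**One-sided Incentive Constraints.** The chaining step in Theorem 1 is an envelope argument of the kind used in mechanism design (Myerson, 1981). The monotone envelope arises there when an agent can misreport in only one direction (Krähmer & Strausz, 2025). What is new here is the connection to CPQL, the inequality for the actor, and the MDP constructions.

## 3 Preliminaries

### 3.1 Markov Decision Process

Let $\mathcal M=(\mathcal S,\mathcal A,\mathcal P,r,d_0,\gamma)$ be a finite MDP with $r\in[0,1]$ and $\gamma\in(0,1)$. Action sets may depend on the state. We write $d^\pi$ for the discounted state visitation distribution of $\pi$ and use the normalized return
$$J(\pi):=\mathbb E_{s\sim d^\pi,\,a\sim\pi(\cdot|s)}[r(s,a)]\in[0,1].$$

### 3.2 Off-policy Operators

Let $\mathcal P^\pi Q(s,a):=\mathbb E_{s'\sim\mathcal P(\cdot|s,a),\,a'\sim\pi(\cdot|s')}[Q(s',a')]$. For a Markov behavior policy $\pi_\beta$ and $\lambda\in[0,1)$, the PQL operator is
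$$\mathcal T_\lambda^{\pi_\beta,\pi}Q=(I-\gamma\lambda\mathcal P^{\pi_\beta})^{-1}\big(r+\gamma(1-\lambda)\mathcal P^\pi Q\big).$$

### 3.3 Offline RL

An *instance* is an MDP together with $\pi_\beta$. Actions outside the support of $\pi_\beta$ have an infinite penalty, so we delete them. For $\alpha>0$, the CPQL critic of a policy $\pi$ solves
$$\widehat Q=\mathcal T_\lambda^{\pi_\beta,\pi}\widehat Q-\alpha(\pi/\pi_\beta-1).\tag{1}$$
Its state value is $\widehat V(s):=\mathbb E_{a\sim\nu(\cdot|s)}[\widehat Q(s,a)]$, where $\nu=\lambda\pi_\beta+(1-\lambda)\pi$.

As in Theorems 2 and 3 of Kim & Oh (2026), the *actor* $\pi_\lambda$ maximizes $\mathbb E_{d_0}[\widehat V]$. The *mixture* is $\nu_\lambda:=\lambda\pi_\beta+(1-\lambda)\pi_\lambda$.

## 4 Return Curves of Conservative PQL

In this section, we recall the objective that CPQL optimizes, state our results, and describe the construction behind them. Proofs of the new results are in Appendices A and B.

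### 4.1 Towards the Return Curves

Let $\chi^2_s(\pi):=\sum_a\pi(a|s)^2/\pi_\beta(a|s)-1$ and $R(\pi):=\mathbb E_{s\sim d^\pi}[\chi_s^2(\pi)]$.

**Proposition 1** (after Kumar et al., 2020; Kim & Oh, 2026). *The optimal critic value $\widehat J(\lambda):=\max_\pi(1-\gamma)\mathbb E_{d_0}[\widehat V]$ satisfies*
$$\widehat J(\lambda)=\max_{\nu\ge\lambda\pi_\beta}\Big\{J(\nu)-\frac{\alpha}{1-\lambda}R(\nu)\Big\}.\tag{2}$$

To see this, multiply (1) by $I-\gamma\lambda\mathcal P^{\pi_\beta}$ and use $\mathcal P^{\pi_\beta}(\pi/\pi_\beta-1)=0$. This gives $\widehat Q=r-\alpha(\pi/\pi_\beta-1)+\gamma\mathcal P^\nu\widehat Q$. Under $\nu$, the penalty at $s$ has mean $\alpha(1-\lambda)\chi_s^2(\pi)=\alpha\chi_s^2(\nu)/(1-\lambda)$.

By dynamic programming, the optimal normalized value $v$ solves
$$v(s)=\lambda\langle\pi_\beta,q\rangle+(1-\lambda)\max_{\pi(\cdot|s)}\big\{\langle\pi,q\rangle-\alpha(1-\gamma)\chi^2_s(\pi)\big\},\tag{3}$$
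where $q=(1-\gamma)r+\gamma\mathcal Pv$ and inner products are over the actions at $s$. The maximizer is unique, and it determines $\pi_\lambda$ at every state that either policy visits. We also use (3) to define everything at $\lambda=1$. Set
$$J_{\rm mix}(\lambda):=J(\nu_\lambda),\qquad J_{\rm act}(\lambda):=J(\pi_\lambda),\qquad J_{\rm CQL}:=J(\pi_0),\qquad J_\beta:=J(\pi_\beta)=J_{\rm mix}(1).$$
Both curves are continuous on $[0,1]$, because (3) is a contraction that is continuous in λ and has a strictly concave inner problem. The *gain* of a policy is its return minus $J_\beta$.

**Interpretation.** Seen from the mixture, increasing λ both shrinks the feasible set and raises the penalty weight. The critic value can therefore only decrease. The true return can still increase, because the optimizer may switch to a policy with a higher return and a higher penalty.

### 4.2 Theoretical Analysis

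For a continuous $F:[0,1]\to[0,1]$, define
$$\mathcal EF(\lambda):=\frac1{1-\lambda}\int_\lambda^1\Big(\max_{[u,1]}F\Big)\,du,\qquad \mathcal EF(1):=F(1).$$
The function $\mathcal EF$ is continuous and nonincreasing.

**Definition 1.** Let $F,G:[0,1]\to[0,1]$ be continuous and let $z\in[0,1]$. The triple $(F,G,z)$ is *admissible* if, for all $\lambda\in[0,1]$,
$$F(\lambda)\ge\mathcal EF(\lambda),\qquad G(\lambda)\ge\mathcal EF(\lambda),\qquad z\ge\frac{\lambda G(\lambda)+\mathcal EF(\lambda)}{1+\lambda}.\tag{4}$$

**Theorem 1 (Constraints on the Return Curves).** *For every instance and every $\alpha>0$, the triple $(J_{\rm mix},J_{\rm act},J_{\rm CQL})$ is admissible. Moreover, $\widehat J\ge\mathcal EJ_{\rm mix}\ge J_\beta$.*

Theorem 2 of Kim & Oh (2026), without sampling error, is the inequality $\widehat J\ge J_\beta$. The next theorem shows that (4) cannot be strengthened.

**Theorem 2 (Every Admissible Triple Is Approximately Attained).** *Let $(F,G,z)$ be admissible, $\alpha>0$ and $\eta\in(0,1/2)$. For every γ sufficiently close to one, there is an instance with*
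$$|J_{\rm CQL}-z|\le\eta,\qquad |J_\beta-F(1)|\le\eta,$$
$$|J_{\rm mix}(\lambda)-F(\lambda)|\le\eta,\qquad|J_{\rm act}(\lambda)-G(\lambda)|\le\eta\qquad\text{for all }\lambda\in[\eta,1-\eta].$$
*If γ is prescribed instead, the same holds for all sufficiently small α, after dividing all returns by a common positive constant.*

**Corollary 1 (Comparison to CQL).** *For every instance, $\alpha>0$ and $\lambda\in(0,1]$,*
$$\int_0^1J_{\rm mix}(u)\,du\le J_{\rm CQL},$$
$$J_{\rm mix}(\lambda)-J_\beta\le\frac1\lambda\,(J_{\rm CQL}-J_\beta),\qquad J_{\rm act}(\lambda)-J_\beta\le\Big(1+\frac1\lambda\Big)(J_{\rm CQL}-J_\beta).$$
*For each $\lambda\in(0,1)$, neither constant can be decreased, even if one of α and γ is prescribed.*

**Theorem 3 (Optimal Hardness of Tuning).** *Fix $\lambda_0\in(0,1)$. Let $(J_\bullet,\rho)$ be either $(J_{\rm mix},\lambda_0)$ or $(J_{\rm act},\lambda_0/(1+\lambda_0))$. The choice $\lambda=0$ always satisfies*
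$$J_\bullet(\lambda)-J_\beta\ \ge\ \rho\max_{\lambda'\in[\lambda_0,1]}\big(J_\bullet(\lambda')-J_\beta\big).\tag{5}$$
*Suppose that a polynomial-time algorithm receives the instance and α, with all numbers rational and in binary, and always outputs a rational $\lambda\in[0,1]$ satisfying (5) with a constant $\rho'>\rho$. Then P = NP. This remains true if one of α and γ is a fixed rational number.*

**Discussion of Theorems 1–3.** Let $\mathrm{gap}(\pi):=J(\pi^*)-J(\pi)$. Corollary 1 gives
$$\mathrm{gap}(\nu_\lambda)\ \ge\ \frac{\mathrm{gap}(\pi_0)-(1-\lambda)\,\mathrm{gap}(\pi_\beta)}{\lambda}.$$
No refinement of Theorem 3 of Kim & Oh (2026) can go below this value. Nor can its average over λ go below the gap of CQL. There is no comparable limit on the loss from a positive trace, since $(0,0,1)$ is admissible.

The mixture says little about the actor, which is the policy that is run in practice. The triple $(0,G,1/2)$ is admissible for *every* continuous $G:[0,1]\to[0,1]$. Thus, away from the endpoints, the actor can follow an arbitrary curve while the mixture gains almost nothing.

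For scale, Kim & Oh (2026, Appendix F.1) report scores of 20 for the behavior policy, 45.9 for CQL and 81.3 for CPQL at λ = 0.7, with the same α. The ratio of gains is 2.37. Our limits at this λ are 1.43 for the mixture and 2.43 for the actor. That experiment uses finite data and neural networks, so it does not test our theorems. It does show an effect larger than any exact analysis of the mixture could produce.

### 4.3 Proposed Construction

When an action is rare under $\pi_\beta$, the χ² penalty is nearly a quadratic price on its probability. We build our examples in this limiting model and convert them to MDPs in Lemma 1. Write $t:=1-\lambda$.

**Priced networks.** A *priced network* is a finite acyclic decision process whose leaves have payoffs in $[0,1]$. Each internal node has a free *default* action $0$ and *priced* actions $i\ge1$ with prices $c_i>0$. Each action leads to a distribution over later nodes. The value of a leaf is its payoff. If $q_i$ is the expected value after action $i$, the value of an internal node is
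$$v=q_0+t\max_{x\ge0,\ \sum_i x_i\le1}\ \sum_{i\ge1}\big[x_i(q_i-q_0)-c_ix_i^2\big].\tag{6}$$

With $x$ the unique maximizer, the *actor* takes priced action $i$ with probability $x_i$, and the *mixture* takes it with probability $tx_i$. Both otherwise take the default. Thus $v$ is the largest achievable expected payoff of the mixture, net of a cost $t\sum_ic_ix_i^2$ at every visited node. Values lie in $[0,1]$ and are nondecreasing in $t$.

We use three components, each with a size parameter $n$.

**Quota$(\theta,P,f)$.** There are $n$ rounds, each with one priced action, *push*, of price $P/(n\theta^2)$. Nodes record the round and the number of pushes. The payoff is $f$ if there are at least $\theta n$ pushes, and zero otherwise. For large $n$, this sells the payoff $f$ at cost $P/t$, and only when $t$ is at least about $\theta$.

**Ladder$(\mathsf B,g,K)$.** There are rungs $0,\dots,n-1$, starting at rung $0$. At rung $k$, a priced action of price $K/(n+1)$ leads to rung $k+1$, where rung $n$ is a leaf with payoff $g$. The default leads to that leaf with probability $k/(n+1)$, and to the base network $\mathsf B$ otherwise. This separates the two policies: the actor can climb to the top, while the mixture soon falls into $\mathsf B$.

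**Menu.** There are $n$ rounds. In each round, every option (a network, or a distribution over networks) can be entered by a priced action of price $c$. The default leads to the next round, and after the last round to a leaf with payoff zero.

## 5 Conclusion

For exact tabular CPQL, three inequalities describe all possible return curves up to approximation. They give the largest advantage of a positive trace over CQL at the same α, and the best ratio that efficient tuning can guarantee unless P = NP.

There are two limitations. First, the examples use rare actions and small α(1−γ), exponentially small in Theorem 3. They do not show that typical tasks are hard to tune. Second, we do not model truncated traces, function approximation or sampling error, although Theorem 1 applies unchanged to returns in an empirical MDP. At a common α, an explanation of why the trace helps on average must involve such effects, or the difference between the actor and the mixture.

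## A Proof of Technical Lemmas

**Lemma 1 (From Networks to MDPs).** *Consider a priced network of depth $D$. Let $N\ge2$ bound the number of nodes, the number of actions per node, the prices and their reciprocals. Suppose that $a:=\alpha(1-\gamma)\gamma^{-D}\le1/(2N^2)$. Then there is an instance in which, for all $\lambda\in[0,1]$, the quantities $\gamma^{-D}J_{\rm mix}(\lambda)$ and $\gamma^{-D}J_{\rm act}(\lambda)$ are within $3N^4\sqrt a$ of the expected payoffs of the network's mixture and actor.*

*Proof.* Copy each node once per depth, and pad with default-only nodes so that all leaves have depth $D$. Give internal nodes reward zero. Make each leaf absorbing, with one action and reward equal to its payoff. At depth $h$, let $\pi_\beta(i|s):=a\gamma^h/c_i$ for each priced action. These probabilities sum to at most $aN^2\le1/2$, and the default receives the rest.

Multiplying (3) at depth $h$ by $\gamma^{h-D}$ gives an undiscounted recursion with values in $[0,1]$ and penalty
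$$a\gamma^h\chi_s^2(\pi)=\sum_{i\ge1}c_i\pi(i|s)^2+a\gamma^h\Big(\frac{\pi(0|s)^2}{\pi_\beta(0|s)}-1\Big).$$
The last term has absolute value at most $a$. Also $|\langle\pi_\beta,q\rangle-q_0|\le aN^2$ for $q$ with entries in $[0,1]$. Hence one step of this recursion differs from (6) by at most $aN^2$. Both recursions are nonexpansive, so their values differ by at most $aN^3$.

At each node, the two inner objectives, written as expected continuation value minus penalty, therefore differ uniformly by at most $2aN^3$. The network's objective falls by at least $\|x'-x\|_2^2/N$ on moving from its maximizer $x$ to a feasible $x'$. So the MDP's maximizer $x'$ satisfies $\|x'-x\|_2^2\le4aN^4$.

The corresponding policies then differ at each node by at most $2N^{5/2}\sqrt a+aN^2$ in total variation. Summing over $D\le N$ steps proves the lemma. ∎

In the next two lemmas, $\eta>0$ is fixed, and $o(1)$ tends to zero as $n\to\infty$ at a rate that depends only on $\eta$. Let $\sigma:=n^{-1/3}$.

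**Lemma 2 (Quota).** *Let $\theta,t\in[\eta/2,1]$, $P\in(0,1]$ and $f\in[0,1]$. Let $u$ be the value of Quota$(\theta,P,f)$, and let $p$ be the probability that its mixture meets the quota. Then:*

*(a) $0\le u\le p$ and $u\le p(f-P/t)+o(1)$.*

*(b) If $t<\theta-\sigma$, then $p=o(1)$.*

*(c) If $t\ge\theta+\sigma$, then $u\ge f-P/t-o(1)$.*

*Proof.* Consider any strategy, and let $y_k\in[0,t]$ be the mixture's conditional probability of pushing in round $k$. The total cost is
$$\frac{P}{t\theta^2}\cdot\frac1n\sum_ky_k^2.$$
The number of pushes minus $\sum_ky_k$ is a sum of martingale differences, with variance at most $n/4$. By Chebyshev's inequality, its absolute value is at most $\sigma n$ outside an event of probability at most $\sigma$.

Outside that event, meeting the quota requires $\frac1n\sum_ky_k\ge\theta-\sigma$. This proves (b). By Jensen's inequality, it also shows that the expected cost is at least $(p-\sigma)(P/t)(1-\sigma/\theta)^2$ once $\sigma<\theta$. The expected payoff is $pf$, so (a) follows. For (c), use the strategy $y_k=\theta+\sigma$. ∎

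**Lemma 3 (Ladder).** *Let $g\in[0,1]$ and $K\in(0,1]$. Let $u$ and $v$ be the values of $\mathsf B$ and Ladder$(\mathsf B,g,K)$ at the same λ. Then:*

*(a) If $\lambda\ge\eta$, the mixture enters $\mathsf B$ with probability $1-o(1)$, and $u\le v\le u+o(1)$.*

*(b) If $g-u\ge(1+\lambda)K$, the actor receives $g$ with probability one.*

*(c) If $\lambda=0$, then $v\le\max\{u,g-K\}+o(1)$.*

*Proof.* The mixture reaches rung $k$ with probability at most $t^k$. So it misses $\mathsf B$ with probability at most $t^n+\sum_kkt^k/(n+1)$. Taking the default at rung $0$ has value $u$. This proves (a).

Let $c:=K/(n+1)$ and $\Delta:=(g-u)/(n+1)$. The default at rung $k$ has value $u+k\Delta$. Let $v_k$ be the value of rung $k$, and put $\Gamma_k:=v_{k+1}-u-k\Delta$. The actor maximizes $x\Gamma_k-cx^2$ over $[0,1]$, so it climbs surely when $\Gamma_k\ge2c$.

In case (b), we have $\Delta\ge(1+\lambda)c$, and so $\Gamma_{n-1}=2\Delta\ge2c$. If $\Gamma_k\ge2c$, then
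$$\Gamma_{k-1}=\Delta+t(\Gamma_k-c)\ge(1+\lambda)c+(1-\lambda)c=2c.$$
Backward induction proves (b).

In case (c), either $\Gamma_k\ge2c$ and $v_k=v_{k+1}-c$, or $v_k\le u+k\Delta+c$. Therefore
$$v_0\le\max\Big\{g-nc,\ \max_{k<n}\big[u+k(\Delta-c)\big]+c\Big\}\le\max\{u,g-K\}+c.\qquad∎$$

**Lemma 4 (Menu).** *Let $v^\star>2c$ be the largest value of an option. Both policies enter only options of value at least $v^\star-2c$. The menu has value at least $(1-\lambda^n)(v^\star-c)$. The actor enters an option surely, and the mixture does so with probability at least $(1-\lambda^n)(1-c/v^\star)$.*

*Proof.* Suppose that the actor gives positive probability to an action whose continuation value is below $v^\star-2c$. Moving a little probability to the best option would increase (6), a contradiction. This also excludes the default in the last round. The mixture uses only priced actions that the actor uses.

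Always selecting the best option has value $(1-\lambda^n)(v^\star-c)$. The optimal value is at most $v^\star$ times the probability that the mixture enters an option, which gives the last claim. ∎

**Lemma 5 (Circuits).** *Let $\Phi(t)$ be computed from $t$ and constants in $[0,1]$ by a circuit of negations, binary sums and binary maxima. There are networks $\mathsf X,\mathsf Y$ and an integer $k$ such that, if all prices equal $c$,*
$$\big|v_{\mathsf X}(t)-v_{\mathsf Y}(t)-(t/2)^k\Phi(t)\big|\le(k+1)c\qquad\text{for all }t\in[0,1].$$
*The number of nodes and $k$ are polynomial in the number of gates and do not depend on the constants.*

*Proof.* First set all prices to zero, and let every default lead to payoff zero. A node then has value $t\max_iq_i$. Say that $(X_f,Y_f)$ represents $f$ at level $j$ if their values differ by $(t/2)^jf(t)$.

Constants and the function $t$ have representations at level $0$, and the zero function has one at every level. Negation swaps the pair. For $f,g$ represented at level $j$, the following nodes give representations at level $j+1$:

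- For $f+g$, node $X$ has one priced action, to $\frac12X_f+\frac12X_g$. Node $Y$ has one, to $\frac12Y_f+\frac12Y_g$.
- For $\max\{f,g\}$, node $X$ has two priced actions, to $\frac12X_f+\frac12Y_g$ and to $\frac12X_g+\frac12Y_f$. Node $Y$ is as before.

Operands at different levels are aligned by adding zero. Nodes are shared, so the size is polynomial. At the final level $k$, the depth is at most $k+1$. Raising all prices to $c$ thus lowers each value by at most $(k+1)c$. ∎

## B Proof of Theorems

### B.1 Theorem 1

**The mixture.** Let $U(\lambda):=(1-\lambda)\widehat J(\lambda)$. If $\lambda\le\lambda'$, then $\nu_{\lambda'}$ is feasible in (2) at λ. Hence
$$U(\lambda)\ge(1-\lambda)J_{\rm mix}(\lambda')-\alpha R(\nu_{\lambda'})=U(\lambda')+(\lambda'-\lambda)J_{\rm mix}(\lambda').\tag{7}$$

Take a partition $\lambda=u_0<\dots<u_n=1$. For $i\ge1$, let $m_i$ be the maximum of $J_{\rm mix}$ on $[u_i,1]$, and let $\ell_i$ be the largest point that attains it. Put $\ell_0:=\lambda$. Then $\ell_i$ is nondecreasing, $\ell_i\ge u_i$, $\ell_n=1$, and $m_i$ is nonincreasing.

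Chaining (7) along the points $\ell_i$, using $U(1)=0$, and summing by parts gives
$$U(\lambda)\ge\sum_{i=1}^n(\ell_i-\ell_{i-1})m_i=\sum_{i=1}^n(u_i-u_{i-1})m_i+\sum_{i=1}^{n-1}(\ell_i-u_i)(m_i-m_{i+1}).$$
The last sum is nonnegative. Refining the partition gives $\widehat J(\lambda)\ge\mathcal EJ_{\rm mix}(\lambda)\ge J_\beta$ for $\lambda<1$, and equality holds at $\lambda=1$. Since $R\ge0$, we also have $J_{\rm mix}\ge\widehat J$. This proves the first inequality in (4).

**The actor.** At a state $s$, put $\Gamma:=\langle\pi_\lambda-\pi_\beta,q\rangle$ and $C:=\alpha(1-\gamma)\chi_s^2(\pi_\lambda)$. Along the segment $\pi_\beta+y(\pi_\lambda-\pi_\beta)$ with $y\in[0,1]$, the inner objective of (3) is a constant plus $y\Gamma-y^2C$. It is maximized at $y=1$, so $\Gamma\ge2C$. Thus
$$\langle\pi_\lambda,q\rangle-v(s)=\lambda\Gamma+(1-\lambda)C\ge(1+\lambda)C.$$

Average over $s\sim d^{\pi_\lambda}$ and divide by $1-\gamma$. The left side telescopes, and we obtain
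$$J_{\rm act}(\lambda)-\widehat J(\lambda)\ge(1+\lambda)\,\alpha R(\pi_\lambda)\ge0.\tag{8}$$
This proves the second inequality in (4).

Finally, $\pi_\lambda$ is feasible in (2) at trace parameter zero. By (8),
$$J_{\rm CQL}\ge\widehat J(0)\ge J_{\rm act}(\lambda)-\alpha R(\pi_\lambda)\ge\frac{\lambda J_{\rm act}(\lambda)+\widehat J(\lambda)}{1+\lambda}.$$
This proves the third inequality. ∎

### B.2 Theorem 2

By Lemma 1, it suffices to construct a priced network with errors at most $3\eta/4$. For a fixed network, $a\to0$ both as $\gamma\to1$ and as $\alpha\to0$, and in the first case $\gamma^D\to1$.

By (4), each of $F,G,z$ is at least $b:=F(1)$. If $b=1$, a single leaf suffices. Otherwise the map $y\mapsto(y-b)/(1-b)$ preserves admissibility. It is undone in a network by replacing each payoff $y$ by $b+(1-b)y$ and multiplying all prices by $1-b$. So we may assume that $F(1)=0$.

**Step 1: Creating slack.** Let $\epsilon:=\eta/2$ and $\tilde z:=(1-\epsilon)z+\epsilon$, and define
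$$f(t):=(1-\epsilon)F(1-t)+\epsilon t,\qquad g(t):=(1-\epsilon)G(1-t)+\epsilon t,$$
$$W(t):=(1-\epsilon)\,\mathcal EF(1-t)+\tfrac34\epsilon t.$$
By (4), both $f-W$ and $g-W$ are at least $\epsilon t/4$. For $\theta\in[\eta/2,1-\eta]$, put
$$P_\theta:=\theta\big(f(\theta)-W(\theta)\big),\qquad K_\theta:=\Big(1-\frac{\epsilon\eta}2\Big)\frac{g(\theta)-W(\theta)}{2-\theta},\qquad w_\theta(t):=f(\theta)-\frac{P_\theta}t.$$
Then $P_\theta,K_\theta\in(0,1]$. The function $w_\theta(t)$ is jointly continuous, and $w_t(t)=W(t)$.

For $\theta\le t\le1$, the definition of $\mathcal E$ gives
$$tW(t)-\theta W(\theta)\ge(t-\theta)\Big[(1-\epsilon)F(1-\theta)+\tfrac34\epsilon(t+\theta)\Big]\ge(t-\theta)\Big[f(\theta)+\frac{\epsilon t}2\Big].$$
Dividing by $t$ and rearranging,
$$w_\theta(t)\le W(t)-\frac\epsilon2(t-\theta).\tag{9}$$
The third inequality in (4), at $\lambda=0$ and at $\lambda=1-\theta$, gives
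$$W(1)\le\tilde z-\frac\epsilon4,\qquad g(\theta)-K_\theta\le\frac{(1-\theta)g(\theta)+W(\theta)}{2-\theta}+\frac{\epsilon\eta}2\le\tilde z-\frac{\epsilon\eta}2.\tag{10}$$

**Step 2: The network.** Use a menu with price $1/n$, and give all components size $n$. For each multiple $\theta$ of $\sigma$ in $[\eta/2,1-\eta]$, include the option
$$\mathsf O_\theta:=\text{Ladder}\big(\text{Quota}(\theta,P_\theta,f(\theta)),\ g(\theta),\ K_\theta\big).$$
Include one more option $\mathsf Z$. It is a chain of $n$ priced actions of price $n^{-2}$ that ends in payoff $\tilde z$, and all its defaults lead to payoff zero.

At $\lambda=1$ the mixture takes only defaults and receives $0=F(1)$. Below, every $o(1)$ is uniform in $t$ and $\theta$.

**Step 3: The range $t\in[\eta,1-\eta]$.** Some grid point lies in $[t-2\sigma,t-\sigma]$. By Lemmas 2(c) and 3(a), its option has value at least $W(t)-o(1)$, where $W(t)\ge3\epsilon\eta/4$. By Lemma 4, every option that is entered also has value at least $W(t)-o(1)$. This excludes $\mathsf Z$, whose value is at most $t^n$.

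Let $\mathsf O_\theta$ be an option that is entered, and let $u,p$ belong to its quota. By Lemma 3(a), $u\ge W(t)-o(1)$. Since $p\ge u$, Lemma 2(b) forces $\theta\le t+\sigma$. Now apply Lemma 2(a), together with (9) if $\theta\le t$ and uniform continuity otherwise:
$$W(t)-o(1)\le u\le p\Big(W(t)-\frac\epsilon2|t-\theta|\Big)+o(1).$$
Hence $p=1-o(1)$, $\theta=t+o(1)$ and $u=W(\theta)+o(1)$. By Lemma 3(a), the mixture's expected payoff in this option is $f(t)+o(1)$. Moreover,
$$g(\theta)-u-(2-t)K_\theta=\frac{\epsilon\eta}2\big(g(\theta)-W(\theta)\big)+o(1)>0$$
for large $n$. By Lemma 3(b), the actor receives $g(\theta)=g(t)+o(1)$. By Lemma 4, both policies enter an option with probability $1-o(1)$.

**Step 4: CQL, that is, $t=1$.** By Lemma 2(a) and (9), every quota has value at most $W(1)+o(1)$. By Lemma 3(c) and (10), every $\mathsf O_\theta$ then has value at most $\tilde z-\epsilon\eta/2+o(1)$. The value of $\mathsf Z$ is at least $\tilde z-1/n$. By Lemma 4, only $\mathsf Z$ is entered, and the expected payoff lies in $[\tilde z-2/n,\tilde z]$.

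Finally, $f(t),g(t),\tilde z$ are within $\eta/2$ of $F(\lambda),G(\lambda),z$. A sufficiently large $n$ completes the proof. ∎

### B.3 Corollary 1

By Theorem 1, $J_{\rm CQL}\ge\int_0^1\big(\max_{[u,1]}J_{\rm mix}\big)du$. The integrand is at least $J_{\rm mix}(u)$, which gives the first claim. It is also at least $J_{\rm mix}(\lambda)$ for $u\le\lambda$ and at least $J_\beta$ elsewhere, which gives the second. The third follows from $(1+\lambda)J_{\rm CQL}\ge\lambda J_{\rm act}(\lambda)+J_\beta$.

For sharpness at $\lambda_0\in(0,1)$, take a small $\delta>0$ and let $T(\lambda):=\max\{0,1-|\lambda-\lambda_0|/\delta\}$.

- For the mixture, let $F:=\max\{T,\lambda_0+\delta\}$ on $[0,\lambda_0]$ and $F:=T$ on $[\lambda_0,1]$. Then $\mathcal EF\le\lambda_0+\delta$, and $F$ is nonincreasing on $[\lambda_0,1]$. So $(F,\mathcal EF,\lambda_0+\delta)$ is admissible.
- For the actor, the triple $\big(0,\,T,\,\frac{\lambda_0+\delta}{1+\lambda_0+\delta}\big)$ is admissible.

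In each case $F(1)=0$ and the relevant curve equals one at $\lambda_0$. Apply Theorem 2 and let $\eta,\delta\to0$. A common scaling does not change ratios of gains. ∎

### B.4 Theorem 3

The first claim follows from Corollary 1. For the second, we reduce from 3-SAT. Below, *payoff* means the expected payoff of the policy under consideration, mixture or actor. Put $t_0:=1-\lambda_0$, and fix a rational $\epsilon>0$ with
$$\rho+5\epsilon<\min\{1,\ \rho'(1-6\epsilon)\}.$$

**Step 1: A network with high payoff and low value.** There are rationals $0<t_1<t_2<t_0$ and a rational network $\mathsf G$ whose payoff is at least $1-\epsilon$ on $[t_1,t_0]$, and whose value satisfies
$$v_{\mathsf G}(t_1)<v_{\mathsf G}(t_2),\qquad v_{\mathsf G}(t_0)<\epsilon,\qquad v_{\mathsf G}(1)<\rho+\epsilon.$$

For the mixture, choose rationals $P<t_1<t_2<t_0$ with $1-P/t_0<\epsilon$, and take Quota$(P,P,1)$ with $n$ large. By Lemma 2(a,c), on $[t_1,1]$ its value is $1-P/t+o(1)$ and its payoff is $1-o(1)$.

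For the actor, choose $t_1$ so close to $t_0$ that $K:=1/(2-t_1)$ satisfies $1-K<\rho+\epsilon$. Take Ladder$(\mathsf B,1,K)$ with $\mathsf B$ a zero leaf and $n$ large. Lemma 3 gives every property except the strict increase. That holds because $v_{\mathsf G}(t)=t(\Gamma_0(t)-c)$ on $[t_1,1]$, where $\Gamma_0\ge2c$ is nondecreasing.

**Step 2: A tangent network with low payoff.** Choose rationals $\theta\in(t_2,t_0)$ and $f\in[v_{\mathsf G}(1),\rho+\epsilon]$. Let $\mathsf D:=\text{Quota}(\theta,1/n,f)$, with a new size $n$, and let $h:=v_{\mathsf G}-v_{\mathsf D}$. By monotonicity and Lemma 2,
$$h\le v_{\mathsf G}(t_1)\ \text{ on }[0,t_1],\qquad h(t_2)=v_{\mathsf G}(t_2)-o(1),\qquad h\le o(1)\ \text{ on }[t_0,1].$$
Fix $n$ so large that $\delta:=\max h$ is positive and is attained only in $(t_1,t_0)$. Then $\delta<\epsilon$, and $\delta-h\ge\delta_1$ on $[0,t_1]$ for some $\delta_1>0$. Let $t_*$ be the smallest maximizer.

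By strong concavity, the maximum in (6) has a Lipschitz gradient in $q$. So $h'$ is Lipschitz. Since $h'(t_*)=0$, there is a constant $B$ with
$$0\le\delta-h(t)\le B(t-t_*)^2.\tag{11}$$

Nothing so far depends on the formula. The numbers $t_*$ and $\delta$ are first-order definable over the reals with rational constants. By the Tarski–Seidenberg theorem they are fixed algebraic numbers, so they can be approximated in time polynomial in the number of bits.

**Step 3: Encoding the formula.** Let φ be a 3-CNF formula in $m$ variables. For rationals $\tau,\omega\in(0,1)$ chosen below, define
$$L_1:=t-\tau,\qquad L_{i+1}:=\omega-2|L_i|,\qquad \Phi(t):=\min_{\text{clauses}}\ \max_{\text{literals}}(\pm L_i)-\omega2^{-m-1}.$$
Here a literal of variable $i$ contributes $L_i$ if it is positive and $-L_i$ if it is negated. Call $t$ *satisfying* if the minimum is positive. The signs of the $L_i$ then give a satisfying assignment. For any other $t$, we have $\Phi(t)\le-\omega2^{-m-1}$.

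Conversely, suppose that φ has a satisfying assignment. Start from $L_{m+1}=0$ and set $L_i=\pm(\omega-L_{i+1})/2$, with the signs of that assignment. By backward induction, $L_i$ is an odd multiple of $\omega2^{i-m-1}$ in $(-\omega,\omega)$. So $t^\dagger:=\tau+L_1$ satisfies $|t^\dagger-\tau|<\omega$ and $\Phi(t^\dagger)\ge\omega2^{-m-1}$.

Apply Lemma 5 to Φ. Its integer $k$ does not depend on τ or ω. Put $\xi:=(t_1/2)^k2^{-m-1}$. Choose ω with polynomially many bits such that
$$(4B+1)\omega\le\epsilon\xi/2,\qquad \omega\le\min\{\delta,\delta_1\}/2,\qquad [t_*-2\omega,t_*+2\omega]\subset(t_1,t_0).$$
Choose rationals τ and $\delta'$ with $|\tau-t_*|\le\omega$ and $\delta\le\delta'\le\delta+\omega^2$. Give $\mathsf X$ and $\mathsf Y$ the price $c:=\epsilon\omega\xi/(4k+12)$.

**Step 4: The reduction.** Add $\delta'$ to every leaf of $\mathsf D$, so that its payoffs are at most $\rho+3\epsilon$. Form a menu with price $c$ and a constant number $n_0$ of rounds, where $(1-t_1)^{n_0}\le\epsilon$. Its two options are the distributions
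$$\mathsf O_1:=(1-\epsilon)\mathsf G+\epsilon\mathsf X,\qquad\mathsf O_2:=(1-\epsilon)\mathsf D+\epsilon\mathsf Y.$$
The best option has value $v^\star\ge(1-\epsilon)\delta$, so $c/v^\star\le\epsilon$ and Lemma 4 applies. Up to an error of $(k+1)c$, the value of $\mathsf O_1$ minus that of $\mathsf O_2$ is
$$(1-\epsilon)\big(h(t)-\delta'\big)+\epsilon(t/2)^k\Phi(t).\tag{12}$$

If $t$ is not satisfying, both terms of (12) are nonpositive. The first is at most $-\epsilon\omega\xi$ when $t\le t_1$, and the second is at most $-\epsilon\omega\xi$ when $t\ge t_1$. So $\mathsf O_1$ is worse by more than $2c$ and is never entered. The payoff is then at most $\rho+4\epsilon$.

At $t^\dagger$, inequality (11) shows that (12) is at least
$$\epsilon\omega\xi-(4B+1)\omega^2\ge\epsilon\omega\xi/2.$$
So only $\mathsf O_1$ is entered, and the payoff is at least $(1-\epsilon)^4\ge1-4\epsilon$. Note that $1-t^\dagger>\lambda_0$.

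Convert the network to an instance by Lemma 1, with error at most ε. Since $D$ and $\log N$ are polynomial in the size of φ, it suffices to make either $1-\gamma$ or α exponentially small. The instance has polynomial description length.

After dividing by $\gamma^D$, the gain at every non-satisfying $t$ is at most $\rho+5\epsilon$. If φ is satisfiable, the best gain over $[\lambda_0,1]$ is at least $1-6\epsilon$. An algorithm with ratio $\rho'$ must then output a λ for which $1-\lambda$ is satisfying. This can be checked in polynomial time, and it never happens when φ is unsatisfiable. Hence P = NP. ∎
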